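# Exact rank and smallest eigenvalue of the Bagging estimator for high-dimensional correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**
A sample correlation matrix cannot be inverted when the dimension $p$ exceeds the sample size $n$. Wang, Du and Fan (2022) showed that averaging it over $T$ bootstrap resamples can restore positive-definiteness, but gave no bound on the distance from singularity. In this paper, we first determine the exact rank of this Bagging estimator. This corrects their rank theorem and enlarges the range of dimensions by a factor asymptotic to $n/2$, which is optimal. We then replace positive-definiteness by sharp eigenvalue estimates. For weakly dependent continuous variables and $p$ between $n^k$ and $n^{k+1}$, the estimator is a matrix of lower rank plus an explicit ridge of order $n^{-k}$. For independent variables, the smallest eigenvalue has this order exactly when $\lim k!\,p/n^{k+1}<1$ and $\lim p/(nT)<1-e^{-1}$. For standard Gaussian data and large $T$, it falls in steps $1/(2n)$, $13/(8n^2),\dots$ as $p$ grows.

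**Keywords** Bagging · Correlation matrix · Positive-definiteness · Smallest eigenvalue · Random matrix

## 1 Introduction

Discriminant analysis, portfolio selection and Gaussian likelihoods all use the inverse of an estimated correlation matrix. With $n$ observations of $p\ge n$ variables, the sample correlation matrix has no inverse. Shrinkage (Ledoit and Wolf, 2004) repairs this by adding a multiple of the identity, so its smallest eigenvalue is known by construction. Thresholding (Bickel and Levina, 2008) relies on sparsity instead.

A third remedy is Bagging (Breiman, 1996), which averages the sample correlation matrices of $T$ bootstrap resamples. Bongiorno (2020) treated the null spaces of these matrices as being in general position, and predicted that the average becomes positive-definite at $T\approx\frac{e}{e-1}\frac pn$. The main theorem of Wang et al. (2022) is a rank formula for continuous data. From it they deduce almost sure positive-definiteness for large $T$ when $p<\binom{2n-1}{n}-n$. As we show below, the formula needs a correction for resamples with two distinct observations. Moreover, a rank formula does not control the inverse. To our knowledge, no bound on the smallest eigenvalue of this estimator has been proved.

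The closest quantitative results concern kernel random matrices. There, the high-degree part of the kernel acts as a ridge (El Karoui, 2010; Ghorbani et al., 2021), and the spectrum changes at polynomial thresholds (Misiakiewicz, 2022; Kogan et al., 2024). Montanari and Zhong (2022) proved a bound of this type for tangent kernels with finitely many neurons. We find a similar mechanism in Bagging, although the estimator is not an inner-product kernel and its variables may be dependent. Local laws based on optimal concentration of quadratic forms (Ma and Misiakiewicz, 2026) do not apply, because the tensors that arise here concentrate more slowly.

We make three contributions.

(a) Under the assumptions of Wang et al. (2022), we find the exact rank and the exact range of $p$ for almost sure positive-definiteness. We also prove Bongiorno's prediction for $n\ll p\le e^n$.

(b) For dependent, non-Gaussian variables, we identify the ridge that Bagging adds, in operator norm. It gives the order of the smallest eigenvalue with a number of resamples within a factor $n^\epsilon$ of the minimum.

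(c) For independent variables, we remove the factors $n^\epsilon$ at both thresholds. We obtain the sharp phase transition in $p$ and $T$, with explicit limits.

Section 2 defines the estimator and Sect. 3 states the results. Section 4 evaluates them in two examples, and Sect. 5 gives a summary. The longer proofs are in Appendix A.

## 2 Bagging estimator

Let $\mathbf X=(X_{ij})_{n\times p}$ have i.i.d. rows $X_i$ with correlation matrix $\Lambda$, and let $X_{\cdot j}$ be its $j$-th column. We write $A'$ for the transpose, $\circ$ for the entrywise product, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$.

A resample of size $n$ is described by its count vector $w=(w_1,\dots,w_n)$, where $w_a$ is the number of times row $a$ is drawn. Let $q(w)$ be the size of the support of $w$. For $x\in\mathbb R^n$, put
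$$\mu_w(x)=\frac1n\sum_a w_ax_a,\qquad Q_w(x)=\frac1n\sum_a w_a(x_a-\mu_w(x))^2=\frac1{n^2}\sum_{a<b}w_aw_b(x_a-x_b)^2 .$$
Let $y_w(x)$ be the unit vector with entries $\sqrt{w_a/n}\,(x_a-\mu_w(x))/\sqrt{Q_w(x)}$. We set $y_w(x)=0$ if $Q_w(x)=0$.

**Definition 1** (Bagging Estimator) Let $w^{(1)},\dots,w^{(T)}$ be the count vectors of independent uniform resamples with replacement, drawn independently of $\mathbf X$. The $t$-th sample correlation matrix $\mathbf R^{(t)}$ has entries $y_{w^{(t)}}(X_{\cdot j})'y_{w^{(t)}}(X_{\cdot l})$, and $\mathbf R^{\rm Bag}=T^{-1}\sum_t\mathbf R^{(t)}$.

Let $\mathcal W$ be the set of distinct vectors among $w^{(1)},\dots,w^{(T)}$ that have $q(w)\ge3$, and put
$$D=\sum_{w\in\mathcal W}(q(w)-1).$$
This number does not depend on the data. Theorem 1 will show that resampling until $D\ge p$ produces a positive-definite estimate with probability one.

## 3 Theoretical properties

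### 3.1 Positive-definiteness

In this subsection $n\ge3$, and we use only the following assumption of Wang et al. (2022).

**Definition 2** (Irreducible) The data are irreducible if each coordinate of $X_1$ has an atomless conditional distribution given the other coordinates.

Theorem 2 of Wang et al. (2022) asserts that the rank is $\min(p,\sum(q(w)-1))$, where the sum is over all distinct resamples. However, if $w$ has support $\{a,b\}$, then $y_w(x)$ depends only on the sign of $x_a-x_b$. For $n=3$ and $p\ge2$, the resamples $(2,1,0)$ and $(1,2,0)$ therefore give rank one, not two.

The next lemma shows that larger supports cause no such loss. It is a version for quadratic forms of the classical linear independence of square roots (Besicovitch, 1940).

**Lemma 1** *Let $c$ be a constant and let $l_w$, $w\in\mathcal W$, be linear forms. Suppose that $c+\sum_{w\in\mathcal W}l_w/\sqrt{Q_w}$ vanishes on a nonempty open set on which every $Q_w$ is positive. Then $c=0$ and every $l_w=0$.*

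Let $\mathbf S$ be the matrix with one row $(\operatorname{sign}(X_{aj}-X_{bj}))_{j\le p}$ for each pair $a<b$ that is the support of some resample. Its rank is zero if there is no such pair.

**Theorem 1** *For irreducible data and any given resamples, with probability one,*
$$\operatorname{rank}(\mathbf R^{\rm Bag})=\min\{p,\ D+\operatorname{rank}(\mathbf S)\}.$$

**Corollary 1** *Let the data be irreducible, and put $D_n=(n-1)\big[\binom{2n-2}{n}-\binom n2\big]$.*

1. *If $p\le D_n+1$, then almost surely $\mathbf R^{\rm Bag}$ is positive-definite for all large $T$.*
2. *If $p>D_n+1$ and $X_1$ has a positive density on $\mathbb R^p$, then with positive probability $\mathbf R^{\rm Bag}$ is singular for every $T$.*
3. *If $p>D_n+\binom n2$, then almost surely $\mathbf R^{\rm Bag}$ is singular for every $T$.*

**Proof** Every count vector is eventually drawn, and $\binom nq\binom{n-1}{q-1}$ of them have support size $q$. The final value of $D$ is therefore $(n-1)\sum_{q\ge3}\binom nq\binom{n-2}{q-2}=D_n$. The final rank of $\mathbf S$ lies between $1$ and $\binom n2$. It equals $1$ when all columns of $\mathbf X$ are increasing, an event of positive probability in case 2. □

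The ratio of $D_n+1$ to the earlier bound $\binom{2n-1}{n}-n$ is asymptotic to $n/2$. For $n=3$ and $n=4$, the earlier bound is too large.

**Corollary 2** *For irreducible data, let $T^*$ be the first $T$ at which $\mathbf R^{\rm Bag}$ is positive-definite. If $n\to\infty$, $p/n\to\infty$ and $p\le e^n$, then $nT^*/p\to e/(e-1)$ in probability.*

**Proof** Take $T=\lfloor cp/n\rfloor$ with $c>0$ fixed. The variables $(q(w^{(t)})-1)/n$ are i.i.d. in $[0,1]$, and their mean tends to $1-e^{-1}$. A given resample repeats an earlier one or has $q\le2$ with probability at most $Tn!/n^n+\binom n2(2/n)^n\to0$. Since $D\le D+\operatorname{rank}(\mathbf S)\le\sum_t(q(w^{(t)})-1)$, we get $(D+\operatorname{rank}(\mathbf S))/p\to c(1-e^{-1})$ in probability. Now apply Theorem 1, noting that the rank is nondecreasing in $T$. □

### 3.2 Smallest eigenvalue

Fix an integer $k\ge1$ and let $n$ be large. The estimator is invariant under changes of location and scale, so we assume $EX_{1j}=0$ and $EX_{1j}^2=1$.

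**Definition 3** (Regular) The data are regular if there are constants $K$ and $K_q$, not depending on $n$ or $p$, such that:

- (C1) each $X_{1j}$ has a density bounded by $K$, and $E|X_{1j}|^q\le K_q$ for every $q$;
- (C2) $\operatorname{Var}\big(\sum_jf_j(X_{1j})\big)\le K\sum_j\operatorname{Var}f_j(X_{1j})$ for all polynomials $f_1,\dots,f_p$.

Condition (C2) holds for independent or $m$-dependent coordinates. It also holds for Gaussian data with $\|\Lambda\|\le K$ (see Sect. 4.1).

**Definition 4** (Moment Order) We write $Y\prec b$, or $Y=O_\prec(b)$, if $\|Y\|_{L^q}\le C_{q,\epsilon}n^\epsilon b$ for all $q\ge1$ and $\epsilon>0$. The constants do not depend on $n$, $p$, $T$ or any index.

By Markov's inequality, $Y\prec b$ implies $|Y|\le n^\epsilon b$ outside an event whose probability is smaller than any power of $1/n$. The relation is preserved by products, averages, conditional expectations, and maxima over polynomially many indices.

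The ridge is determined by the $k$-th influence function of the reciprocal standard deviation,
$$\omega(z_1,\dots,z_k)=\frac{\partial^k}{\partial t_1\cdots\partial t_k}\Big[1+\sum_it_i(z_i^2-1)-\Big(\sum_it_iz_i\Big)^2\Big]^{-1/2}\Big|_{t=0}.$$
This is a symmetric multilinear function of the pairs $(z_i^2-1,z_i)$, so it has mean zero in each argument. For $k=1$ it is $-(z_1^2-1)/2$. For $k=2$ it is $\frac34(z_1^2-1)(z_2^2-1)+z_1z_2$.

Let $k!\,\Omega_k$ be the covariance matrix of the vector $(\omega(X_{1j},\dots,X_{kj}))_{j\le p}$, and put
$$\mathbf M_k=\Lambda\circ\Omega_k,\qquad d_k=(n-1)\binom{n+k-2}{k-1}\sim\frac{n^k}{(k-1)!},\qquad \beta=\frac{p}{n\min(T,n^k)} .$$

We need a norm bound for matrices with dependent polynomial columns. Its proof iterates a linear matrix inequality, as in Tulsiani and Wu (2024) and Bandeira et al. (2025).

**Lemma 2** *Let the data be regular, and fix $c$ and $d$. Let $e_1,\dots,e_p$ be matrix-valued polynomials of degree at most $d$ with the same number of rows. If $F=(e_1(X_{\cdot1}),\dots,e_p(X_{\cdot p}))$ has at most $n^c$ columns, then*
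$$\|F\|^2\prec\max_jE\|e_j(X_{\cdot j})\|_F^2+\|EFF'\| .$$

Let $\Phi$ be the $nT\times p$ matrix whose $j$-th column stacks the vectors $\sqrt{n^k/T}\,y_{w^{(t)}}(X_{\cdot j})$. Then $\Phi'\Phi=n^k\mathbf R^{\rm Bag}$. We approximate $\Phi$ by a product $BU$, where $B$ depends only on the resampling and $U$ only on the data.

Extend the $t$-th resample to an infinite sequence of uniform draws. Let $\tilde w^{(t)}$ count the first $\nu_t$ draws, where the $\nu_t$ are independent Poisson($n$) variables. The counts $\tilde w^{(t)}_a$ are then i.i.d. Poisson(1). We call the collection of all $w^{(t)}$ and $\tilde w^{(t)}$ the *weights*, and put $\xi^{(t)}_I=\prod_{i\in I}(\tilde w_i^{(t)}-1)$.

Consider the pairs $(a,I)$ with $I\subset\{1,\dots,n\}$, $|I|=k$ and $a\notin I$. There are $N=nN_0$ of them, where $N_0=\binom{n-1}{k}$. Define
$$g_{a,I}(x)=\frac{x_a\,\omega(x_I)}{\sqrt{k!}},\qquad U=(g(X_{\cdot1}),\dots,g(X_{\cdot p})),\qquad B_{(t,b),(a,I)}=1_{\{a=b\}}\sqrt{\frac{\tilde w_a^{(t)}}{TN}}\;\xi_I^{(t)} .$$

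**Lemma 3** *Let the data be regular and $p=O(n^{k+1})$. There is an orthogonal projection $\Pi$, determined by the weights, such that*
$$\operatorname{rank}(I-\Pi)\le d_k+pn^{-1/4},\qquad \|\Pi(\Phi-BU)\|\prec n^{-1/8}.$$

**Theorem 2** *Let the data be regular, $p>d_k$ and $\beta\le1$. Then*
$$\mathbf R^{\rm Bag}=\mathbf P+n^{-k}(\mathbf M_k+\Delta),\qquad \|\Delta\|\prec n^{-1/8}+\sqrt\beta,$$
*where $\mathbf P$ is positive semidefinite and has rank at most $r=\lfloor d_k+pn^{-1/4}\rfloor$. In particular, for $1\le i\le p-r$,*
$$\lambda_i(\mathbf M_k)-\|\Delta\|\le n^k\lambda_i(\mathbf R^{\rm Bag})\le\lambda_{i+r}(\mathbf M_k)+\|\Delta\| .$$

**Corollary 3** *Fix $\epsilon>0$. Let the data be regular with $\lambda_1(\Lambda)\ge\epsilon$, and suppose that $(1+\epsilon)d_k\le p\le n^{k+1-\epsilon}$ and $T\ge n^\epsilon p/n$. There are constants $c,C>0$ such that, with probability tending to one,*
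$$cn^{-k}\le\lambda_1(\mathbf R^{\rm Bag})\le Cn^{-k}.$$

**Proof** Here $\beta\le n^{-\epsilon}$ and $r<p$. By (P1) in Appendix A, the diagonal entries of $\Omega_k$ lie between two positive constants. The Schur product theorem gives $\lambda_1(\Lambda)\operatorname{diag}(\Omega_k)\preceq\mathbf M_k\preceq\|\Lambda\|\operatorname{diag}(\Omega_k)$, and (C2) gives $\|\Lambda\|\le K$. □

The estimator is singular for $T<p/n$, so the condition on $T$ is optimal up to the factor $n^\epsilon$.

### 3.3 Phase transition

To reach the thresholds themselves, we need the lower edge of a Gram matrix. For a positive semidefinite matrix $\Gamma$, put
$$f_\Gamma(m)=\operatorname{tr}\Gamma(I+pm\Gamma)^{-1},\qquad \ell(\Gamma)=\sup_{m>0}\{f_\Gamma(m)-1/m\}\ge0 .$$

**Lemma 4** *Let $\varphi_1,\dots,\varphi_p$ be i.i.d. vectors whose dimension and law may depend on $p$. Put $\Gamma=E\varphi_1\varphi_1'$ and $G=(\varphi_j'\varphi_l)_{p\times p}$. Suppose that, for a fixed $\delta\in(0,1/2)$, we have $\operatorname{tr}\Gamma\le1/\delta$, $\|\Gamma\|\le p^{\delta-1}$, and*
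$$\|\varphi_1'A\varphi_1-\operatorname{tr}\Gamma A\|_{L^q}\le C_q\,p^{1/2-\delta}(\operatorname{tr}\Gamma A\Gamma A)^{1/2}\tag{1}$$
*for all symmetric $A$ and all $q\ge1$. Then $\lambda_i(G)-\ell(\Gamma)\to0$ in probability whenever $1\le i=o(p)$.*

The lower bound adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), together with the regularity shifts of Chafaï and Tikhomirov (2018). The upper bound uses the usual resolvent computation, as in Bai and Zhou (2008).

For $\gamma,\theta\ge0$ and $W\sim$ Poisson(1), define
$$\chi(s)=E\frac{sW}{1+\theta sW},\qquad L(\gamma,\theta)=\sup_{s>0}\frac{(\chi(s)-1)_+\,(1-\gamma\chi(s))_+}{s}.$$
The function $\chi$ increases from $0$ to $(1-e^{-1})/\theta$. Hence $L(\gamma,\theta)>0$ if and only if $\gamma<1$ and $\theta<1-e^{-1}$. Also, $L(\gamma,0)=(1-\sqrt\gamma)_+^2$.

**Lemma 5** *If $n,T\to\infty$, $p/N\to\gamma<\infty$ and $p/(nT)\to\theta<\infty$, then $\operatorname{tr}BB'\to1$ and $\ell(BB')\to L(\gamma,\theta)$ in probability.*

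Suppose now that the entries of $\mathbf X$ are i.i.d. With $\omega=\omega(X_{11},\dots,X_{k1})$, put
$$a_k=\frac{E\omega^2}{k!},\qquad \rho=\frac{E\big[E(X_{11}\omega\mid X_{21},\dots,X_{k1})^2\big]}{E\omega^2}.$$
The polynomial $\omega$ is not linear in its first argument, so the Cauchy–Schwarz inequality gives $0\le\rho<1$.

**Theorem 3** *Let the entries of $\mathbf X$ be i.i.d. from a fixed law with a bounded density and all moments finite. Fix $\epsilon>0$. Suppose that $p\ge(1+\epsilon)d_k$, $T\ge n^{k-1+\epsilon}$, and*
$$k!\,p/n^{k+1}\to\gamma\in[0,\infty),\qquad p/(nT)\to\theta\in[0,\infty).$$
*Put $\zeta_n=n^k\lambda_1(\mathbf R^{\rm Bag})/a_k$. Then:*

1. *We have $(1-\rho)L(\gamma,\theta)-o_P(1)\le\zeta_n\le(1+k\rho)L(\gamma,\theta)+o_P(1)$. Thus $\lambda_1(\mathbf R^{\rm Bag})$ has order $n^{-k}$ if $\gamma<1$ and $\theta<1-e^{-1}$, and it is $o_P(n^{-k})$ otherwise.*
2. *If $\gamma=0$ or $\rho=0$, then $\zeta_n\to L(\gamma,\theta)$ in probability.*
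3. *If $\theta=0$, then $\zeta_n$ converges in probability to*
$$\sup_{m>0}\Big\{\frac1{k+1}\cdot\frac{1+k\rho}{1+\gamma m(1+k\rho)}+\frac k{k+1}\cdot\frac{1-\rho}{1+\gamma m(1-\rho)}-\frac1m\Big\}.$$

The threshold $\theta=1-e^{-1}$ is the one in Corollary 2. So when $\gamma<1$, any fixed percentage of resamples beyond the invertibility threshold already gives the best possible order of the smallest eigenvalue.

## 4 Examples

### 4.1 Case 1: multivariate Gaussian data

Let $X_i\sim N_p(0,\Lambda)$ with $\|\Lambda\|\le K$. The normalized Hermite polynomials of degree $m$ in the coordinates have covariance matrix $\Lambda^{\circ m}$, and different degrees are uncorrelated. Since $\|\Lambda^{\circ m}\|\le\|\Lambda\|$, the data are regular. The same facts give
$$\mathbf M_1=\tfrac12\Lambda^{\circ3},\qquad \mathbf M_2=\tfrac12\Lambda^{\circ3}+\tfrac98\Lambda^{\circ5}.$$
For $(1+\epsilon)n\le p\le n^{1-\epsilon}\min(T,n)$, the ridge is therefore $\Lambda^{\circ3}/(2n)$. It depends on the population matrix, although the algorithm never uses that matrix.

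Row sums give $\|\Lambda^{\circ3}-I\|\le K^2\max_{j\ne l}|\Lambda_{jl}|$. If this maximum tends to zero, then $2n\lambda_1(\mathbf R^{\rm Bag})\to1$ in probability in the above range, however small $\lambda_1(\Lambda)$ is.

For $\Lambda=I$ and $T\ge n^3$, Theorem 3 gives Table 1.

**Table 1** Smallest eigenvalue for standard Gaussian data

| Dimension | $\lambda_1(\mathbf R^{\rm Bag})$, up to a factor $1+o_P(1)$ |
|---|---|
| $(1+\epsilon)n\le p=o(n^2)$ | $1/(2n)$ |
| $p\sim\gamma n^2/2$, $0<\gamma<1$ | $(1-\sqrt\gamma)^2/(2n)$ |
| $(1+\epsilon)n^2/2\le p=o(n^3)$ | $13/(8n^2)$ |

### 4.2 Case 2: independent non-Gaussian data

Take $k=1$ and put $\kappa=EX_{11}^4$. Then $a_1=(\kappa-1)/4$ and $\rho=(EX_{11}^3)^2/(\kappa-1)$. For a law with zero skewness, Theorem 3 gives
$$n\lambda_1(\mathbf R^{\rm Bag})\to\frac{\kappa-1}{4}L(\gamma,\theta)$$
for all $\gamma$ and $\theta$. The leading factor is $1/5$ for uniform data and $5/4$ for Laplace data. Thus the kurtosis decides how strongly Bagging regularizes.

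## 5 Summary

We have determined when the Bagging estimator is positive-definite and how far it is from being singular. In the setting of Corollary 3, its inverse has norm of order $n^k$ while $\Lambda^{-1}$ stays bounded. Positive-definiteness alone therefore does not make the inverse a good estimate.

Some cases remain open. When $\gamma$, $\theta$ and $\rho$ are all positive, Theorem 3 locates the transition exactly but only brackets the constant. The eigenvalue results do not cover bounded $T$, heavy tails or strong common factors. Theorem 1 covers all of these.

## Appendix A: proofs of Lemmas & Theorems

**Proof of Lemma 1** The forms $Q_w$, $w\in\mathcal W$, have rank at least two, and no two of them are proportional. Indeed, $Q_w=\alpha Q_v$ gives $w_aw_b=\alpha v_av_b$ for all $a\ne b$, so the supports agree. For three distinct indices in the support, $w_a^2=(w_aw_b)(w_aw_i)/(w_bw_i)=\alpha v_a^2$. Both vectors sum to $n$, so $w=v$.

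Suppose that $l_v\neq0$ for some $v$. Choose $x$ in the open set and $u\in\mathbb R^n$ such that:

- each quadratic $z\mapsto Q_w(x+zu)$ has a nonzero, hence negative, discriminant;
- the ratios $Q_w(x)/Q_w(u)$ are distinct;
- $l_v(u)\ne0$.

This is possible because we only need to avoid the zeros of finitely many nonzero polynomials. Each quadratic has two nonreal roots of squared modulus $Q_w(x)/Q_w(u)$, so no two quadratics share a root.

Continue the identity analytically in $z$, from $0$ towards a root $z_0$ of $Q_v(x+zu)$, along a path avoiding all other roots. The number $l_v(x+z_0u)$ has nonzero imaginary part, so the term indexed by $v$ is unbounded. All other terms stay bounded, a contradiction. Hence all $l_w$ vanish, and then $c=0$. □

**Proof of Theorem 1** Each entry of $\mathbf X$ has an atomless law given all the others. A Borel set therefore has probability zero if it meets every line parallel to some fixed coordinate axis in a countable set.

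Let $f\not\equiv0$ be analytic on a connected open subset of $\mathbb R^{np}$. Every zero of $f$ lies in one of the countably many sets $\{\partial^\alpha f=0,\ \partial_i\partial^\alpha f\ne0\}$. Such a set meets lines in direction $i$ in isolated points. So the zero set of $f$ has probability zero. In particular, almost surely there are no ties within a column.

The rank of $\mathbf R^{\rm Bag}$ is that of the matrix whose $j$-th column stacks the vectors $y_{w^{(t)}}(X_{\cdot j})$. The forms $x_a-\mu_w(x)$ with $w_a>0$ span a space of dimension $q(w)-1$. For each $w\in\mathcal W$, divide a basis of this space by $\sqrt{Q_w}$, and collect the results in $\psi(x)\in\mathbb R^D$. A resample with $q=2$ contributes its row of $\mathbf S$, and a resample with $q=1$ contributes nothing. So we need the rank of
$$\begin{pmatrix}\psi(X_{\cdot1})\ \cdots\ \psi(X_{\cdot p})\\ \mathbf S\end{pmatrix},$$
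which is at most $s=\min\{p,D+\operatorname{rank}(\mathbf S)\}$.

Fix the ordering of the entries in each column. This restricts $\mathbf X$ to a product $O_1\times\dots\times O_p$ of open convex sets, on which $\mathbf S$ is constant and $\psi$ is analytic. If the upper block were an arbitrary $D\times p$ matrix, some $s\times s$ minor would be a nonzero function of it. This minor is affine in each column of the block.

By Lemma 1, $\psi(O_j)$ affinely spans $\mathbb R^D$. We can therefore replace the columns, one at a time, by points of $\psi(O_j)$ while keeping the minor nonzero. So the minor is a nonzero analytic function on $O_1\times\dots\times O_p$, and it vanishes with probability zero. There are finitely many orderings, which completes the proof. □

**Preliminaries** The remaining proofs use five facts.

**(P1) Polynomials.** The laws satisfying (C1) form a weakly compact set on which moments are continuous, and none has finite support. The moment matrices of any fixed order therefore have eigenvalues between two positive constants. It follows that the orthonormal polynomials $\pi_{jm}$ of $X_{1j}$, $m\le d$, have uniformly bounded moments. Taking tensor powers of the moment matrix shows that the diagonal of $\Omega_k$ is bounded above and away from zero.

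Let $e$ be a matrix-valued polynomial of degree at most $d$ in $X_{\cdot j}$. Grouping its orthonormal expansion by the last variable that occurs gives
$$e=Ee+\sum_{i=1}^n\sum_{m=1}^d\pi_{jm}(X_{ij})\,e_{im}(X_{1j},\dots,X_{i-1,j}),\qquad \sum_{i,m}Ee_{im}e_{im}'\preceq Eee',\tag{2}$$
where $\deg e_{im}\le d-1$. For scalar $e$ and $q\ge2$, the Burkholder and Minkowski inequalities give $\|e-Ee\|_{L^q}^2\le C\sum_{i,m}\|e_{im}\|_{L^q}^2$. Induction on $d$ yields $\|e\|_{L^q}\le C_{d,q}\|e\|_{L^2}$. By Minkowski's inequality, the same holds for $\|e\|_F$ in the matrix case.

**(P2) Matrix martingales.** Put $|A|_q=(E\operatorname{tr}(A'A)^{q/2})^{1/q}$. For matrix martingale differences $\Delta_i$ and $q\ge2$, Junge and Xu (2003) proved that
$$\Big|\sum_i\Delta_i\Big|_q\le C_q\max\Big\{|V_1^{1/2}|_q,\ |V_2^{1/2}|_q,\ \Big(\sum_i|\Delta_i|_q^q\Big)^{1/q}\Big\},$$
where $V_1=\sum_iE(\Delta_i\Delta_i'\mid\mathcal F_{i-1})$ and $V_2=\sum_iE(\Delta_i'\Delta_i\mid\mathcal F_{i-1})$. Suppose that the dimensions and the number of terms are polynomial in $n$. Taking $q$ large shows that $\|V_1\|,\|V_2\|,\|\Delta_i\|^2\prec\sigma^2$ implies $\|\sum_i\Delta_i\|\prec\sigma$.

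**(P3) Averages.** Let $G\succeq0$ and $\|G\|\prec b$, with $b$ at most polynomial in $n$. For every $\epsilon>0$,
$$G^2\preceq n^\epsilon b\,G+\|G\|^21_{\{\|G\|>n^\epsilon b\}}I,\tag{3}$$
and the last term is $O_\prec(n^{-c})$ for every $c$.

Now let $G_1,\dots,G_T$ be such matrices of polynomial dimension, i.i.d. given a $\sigma$-field $\mathcal F$, with $\|E(G_1\mid\mathcal F)\|\prec1$. Put $T_0=\min(T,n^k)$. Then
$$\Big\|\frac1T\sum_tG_t-E(G_1\mid\mathcal F)\Big\|\prec\sqrt{b/T_0}+b/T_0 .$$
For $T=T_0$ this follows from (P2) and (3). For larger $T$, average over all subsets of size $T_0$.

**(P4) Quadratic forms.** This count is familiar from random tensor models (Bryson et al., 2021). Let each $g_\alpha$ be a function of a set $A_\alpha$ of $s$ out of $n$ independent variables, with mean zero in each of them and a bounded fourth moment. Suppose that each set occurs boundedly often. Then, for every deterministic matrix $Z$,
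$$\operatorname{Var}(g'Zg)\le Cn^{s-1}\|Z\|_F^2 .$$
Indeed, $\operatorname{Cov}(g_{\alpha_1}g_{\alpha_2},g_{\alpha_3}g_{\alpha_4})$ vanishes unless $A_{\alpha_3}$ and $A_{\alpha_4}$ agree outside $A_{\alpha_1}\cup A_{\alpha_2}$ and one of them meets this union. Their common outside part then has at most $s-1$ elements. So the covariance matrix of the products has bounded entries, with $O(n^{s-1})$ nonzero entries in each row.

**(P5) The functional $\ell$.** It depends only on the nonzero eigenvalues, is monotone in $\Gamma$, and satisfies $\ell(c\Gamma)=c\,\ell(\Gamma)$.

The function $t\mapsto f_\Gamma(1/t)$ is increasing and at most $\operatorname{tr}\Gamma$. If the traces are bounded, the supremum of $f_\Gamma(1/t)-t$ is therefore attained within $\eta$ on a fixed finite grid of mesh $\eta$. So convergence of $f_\Gamma(m)$ for each $m$ implies convergence of $\ell(\Gamma)$, and likewise for differences. Finally,
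$$|f_{\Gamma_1}(m)-f_{\Gamma_2}(m)|\le\operatorname{rank}(\Gamma_1-\Gamma_2)/(pm),\tag{4}$$
$$|f_{\Gamma_1}(m)-f_{\Gamma_2}(m)|\le|\operatorname{tr}(\Gamma_1-\Gamma_2)|+\sqrt{2pm\operatorname{tr}(\Gamma_1+\Gamma_2)}\;\|\Gamma_1-\Gamma_2\|_F.\tag{5}$$
Inequality (4) follows from interlacing. For (5), the derivative of $x-x/(1+pmx)$ lies in $[0,\sqrt{2pmx}]$, and we apply the Cauchy–Schwarz and Hoffman–Wielandt inequalities.

**Proof of Lemma 2** Let $\sigma^2$ denote the right-hand side. By restricting to the span of the columns of all coefficients, we may assume that the number of rows is polynomial in $n$. We use induction on $d$. We have $\|EF\|^2\le\|EFF'\|\le\sigma^2$, which settles $d=0$.

Expand each $e_j$ as in (2), with coefficients $e_{jim}$. Let $\hat e_j$ be the matrix obtained by placing all $e_{jim}$ side by side, and put $\hat F=(\hat e_1,\dots,\hat e_p)$. By (2) and the induction hypothesis, $\|\hat F\|\prec\sigma$. By (P1), $\max_j\|\hat e_j\|_F\prec\sigma$.

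For fixed $m$, the matrices $\Delta_i=(\pi_{jm}(X_{ij})e_{jim})_{j\le p}$ are martingale differences with respect to the rows of $\mathbf X$. They satisfy
$$\|\Delta_i\|\le\max_j|\pi_{jm}(X_{ij})|\,\|\hat F\|\prec\sigma,\qquad V_1=\sum_{i,j}e_{jim}e_{jim}'\preceq\hat F\hat F'.$$
For a vector $v$ with blocks $v_j$, apply (C2) to each coordinate of $\Delta_iv$. This gives
$$v'V_2v\le K\sum_{i,j}\|e_{jim}v_j\|^2\le K\max_j\|\hat e_j\|_F^2\,\|v\|^2 .$$
By (P2), $\|\sum_i\Delta_i\|\prec\sigma$. Summing over $m\le d$ completes the induction. □

**Proof of Lemma 3** First consider one resample $(w,\tilde w)$ and one column $x$. Put $h_i=x_i^2-1$, $b_i=(h_i,x_i)$ and $\xi_i=\tilde w_i-1$, and define
$$(\bar h,\bar x)=\frac1n\sum_ib_i,\qquad (u,v)=\frac1n\sum_i(w_i-1)b_i .$$
We have $\max_i(w_i+\tilde w_i)\prec1$ and $\sum_i|w_i-\tilde w_i|=|\nu-n|\prec\sqrt n$. By (P1), applied given the weights, the four quantities $\bar h,\bar x,u,v$ are $O_\prec(n^{-1/2})$, and
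$$n^{-1/2}\sum_i\xi_ib_i=\sqrt n\,(u,v)+O_\prec(n^{-1/4}).\tag{6}$$

*Step 1: Taylor expansion.* Let $z_a=\sqrt{w_a/n}\,(x_a-\mu_w(x))$, so that
$$\|z\|^2=Q_w(x)=1+\bar h+u-(\bar x+v)^2.$$
Let $\mathcal P$ be the Taylor polynomial of degree $2k+2$ of $Q_w^{-1/2}$ in $(\bar h,\bar x,u,v)$. Then
$$n^{k/2}\|y_w(x)-\mathcal Pz\|\prec n^{-(k+3)/2}.\tag{7}$$
This is Taylor's theorem when the four variables lie in a small fixed ball. The complementary event has probability smaller than any power of $1/n$, and there we use $\|y_w\|\le1$ and $\|\mathcal Pz\|\prec1$.

Call an expression *low* if it is a polynomial of degree at most $k-1$ in $w$ whose coefficients are polynomials of bounded degree in $x$. Let $\mathcal D$ be the $k$-th derivative of $(1+u-v^2)^{-1/2}$ at zero, viewed as a $k$-linear form on $\mathbb R^2$. Monomials of $\mathcal P$ with degree less than $k$ in $(u,v)$ are low. Those of total degree greater than $k$ are $O_\prec(n^{-(k+1)/2})$. Hence
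$$n^{k/2}\mathcal P=\text{low}+\frac{n^{k/2}}{k!}\mathcal D\big((u,v),\dots,(u,v)\big)+O_\prec(n^{-1/2}).$$

*Step 2: repeated indices.* Put $Y=n^{-k/2}\sum_{|I|=k}\xi_I\omega(x_I)$. Then $k!\,n^{k/2}Y$ is the sum of $\mathcal D(\xi_{i_1}b_{i_1},\dots,\xi_{i_k}b_{i_k})$ over distinct indices. By inclusion–exclusion, this is a fixed linear combination of unrestricted sums indexed by the partitions of $\{1,\dots,k\}$. The partition into singletons has coefficient one.

After normalization, a block of size $m$ contributes the tensor $n^{-m/2}\sum_i\xi_i^mb_i^{\otimes m}$.

- For $m=1$, it is given by (6).
- For $m=2$, it is $n^{-1}\sum_ib_i^{\otimes2}+O_\prec(n^{-1/2})$, because $E\xi_i^2=1$.
- For $m\ge3$, it is $O_\prec(n^{-1/2})$.

All these tensors are $O_\prec(1)$. So every partition other than the one into singletons contributes a low term plus $O_\prec(n^{-1/4})$. It follows that
$$n^{k/2}\mathcal P=\pi_x(w)+Y+O_\prec(n^{-1/4}),$$
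where $\pi_x$ is a low expression that is the same for every resample.

*Step 3: comparison with $Bg$.* The entry of $\sqrt T\,Bg(x)$ for this resample and row $a$ is $\sqrt{\tilde w_a/n}\,x_aY_a$, where
$$Y_a=(k!N_0)^{-1/2}\sum_{I\not\ni a}\xi_I\omega(x_I).$$
The variables $\omega(x_I)$ are orthogonal, so (P1) gives $Y\prec1$ and $\max_a|Y_a-Y|\prec n^{-1/2}$. Also $\mu_w(x)\prec n^{-1/2}$ and $\sum_a(\sqrt{w_a}-\sqrt{\tilde w_a})^2\prec\sqrt n$. Thus $z$ is within $O_\prec(n^{-1/4})$ of the vector $(\sqrt{\tilde w_a/n}\,x_a)_a$.

Stacking the resamples, we obtain
$$\Phi=\Phi_0+BU+F+F_0.$$
Here $\Phi_0$ collects the terms $\pi_x(w)z$, and $F_0$ collects the remainders (7), so that $\|F_0\|_F\prec n^{-1}$. Given the weights, the $j$-th column of $F$ is a polynomial of bounded degree in $X_{\cdot j}$. Its squared norm is an average over $t$ and is $O_\prec(n^{-1/2})$.

*Step 4: the projection.* The columns of $\Phi_0$ lie in the span $\mathcal V$ of the vectors
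$$\Big(\sqrt{w_a^{(t)}}\,\big(x_a-\mu_{w^{(t)}}(x)\big)\,\pi(w^{(t)})\Big)_{t,a},\qquad x\in\mathbb R^n,\ \deg\pi\le k-1 .$$
This expression is bilinear in $(x,\pi)$. It vanishes for constant $x$, and it depends only on the restriction of $\pi$ to the hyperplane $\sum_aw_a=n$. Hence $\dim\mathcal V\le d_k$.

The matrix $A=E(FF'\mid\text{weights})$ has trace $O_\prec(pn^{-1/2})$. Let $\Pi$ project onto the orthogonal complement of the span of $\mathcal V$ and the top $\lfloor pn^{-1/4}\rfloor$ eigenvectors of $A$ (all of them, if there are fewer). Then
$$\|\Pi A\Pi\|\le\operatorname{tr}A/(pn^{-1/4})\prec n^{-1/4}.$$
Lemma 2, applied given the weights, yields $\|\Pi F\|\prec n^{-1/8}$. Since $\Pi\Phi_0=0$, the lemma follows. □

**Proof of Theorem 2** Call $\{a\}\cup I$ the support of the index $\alpha=(a,I)$. Coordinates of $g$ with different supports are orthogonal, so $Eg(X_{\cdot j})g(X_{\cdot j})'\preceq CI$. For deterministic $A$, Lemma 2 therefore gives
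$$\|AU\|^2\prec\|A\|_F^2+p\|A\|^2.\tag{8}$$
We also use (8) conditionally on the weights.

*Step 1: the data.* Let $u_\alpha'$ be the rows of $U$, and put $G=N^{-1}\sum_\alpha u_\alpha u_\alpha'$. Independence of the rows of $\mathbf X$ gives $EG=\mathbf M_k$. Also $\|\mathbf M_k\|\le C$ by the Schur product theorem.

Let $G_{[i]}$ be the part of the sum defining $G$ in which the support contains $i$. It has $(k+1)N/n$ terms, so (8) gives $\|G_{[i]}\|\prec b$, where $b=n^{-1}+\beta$.

Let $E_i$ denote integration over the row $X_i$. For each term of $G_{[i]}$ we can write $u_\alpha=X_i\circ v_1+(X_i\circ X_i-\mathbf 1)\circ v_2$, where $v_1$ and $v_2$ do not involve $X_i$ and have entries $O_\prec(1)$. By (C1) and (C2), the covariance matrices of $X_i$ and $X_i\circ X_i$ have bounded norm. Hence $\|E_iu_\alpha u_\alpha'\|\prec1$ and $\|E_iG_{[i]}\|\prec1/n$. By (3), $\|E_iG_{[i]}^2\|\prec b/n$.

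The martingale differences of $G$ with respect to the rows are $\Delta_i=E(G_{[i]}-E_iG_{[i]}\mid\mathcal F_i)$. They satisfy $\|\Delta_i\|\prec b$ and $E(\Delta_i^2\mid\mathcal F_{i-1})\preceq E(E_iG_{[i]}^2\mid\mathcal F_{i-1})$. By (P2),
$$\|G-\mathbf M_k\|\prec\sqrt b.\tag{9}$$

*Step 2: the resamples.* Let $B_t$ be $\sqrt T$ times the $t$-th block of $n$ rows of $B$. Its rows are orthogonal, with squared norms $O_\prec(1/n)$. By (8), $\|B_tU\|^2\prec p/n$. The Poisson counts are independent with mean and variance one, so $EB_t'B_t=I/N$. Given $\mathbf X$, the matrices $U'B_t'B_tU$ are thus i.i.d. with mean $G$. By (P3) and (9),
$$\|U'B'BU-\mathbf M_k\|\prec n^{-1/2}+\sqrt\beta.\tag{10}$$

Next, $B'B$ is block diagonal:
$$B'B=\frac1N\bigoplus_{a=1}^n\Psi_a,\qquad \Psi_a=\frac1T\sum_t\tilde w_a^{(t)}v_{ta}v_{ta}',\qquad v_{ta}=(\xi_I^{(t)})_{I\not\ni a}.\tag{11}$$
The summands have mean $I$ and norm $O_\prec(n^k)$. For every $T$, (P3) gives $\|\Psi_a\|\prec n^k/\min(T,n^k)$, and hence
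$$\|B\|^2\prec\beta/p.\tag{12}$$

*Step 3: conclusion.* Take $\Pi$ from Lemma 3. Since $\operatorname{rank}(I-\Pi)\le2p$, (8) and (12) give $\|(I-\Pi)BU\|^2\prec\beta$. Together with (10) and Lemma 3, this shows that
$$\|\Phi'\Pi\Phi-\mathbf M_k\|\prec n^{-1/8}+\sqrt\beta .$$
Set $\mathbf P=n^{-k}\Phi'(I-\Pi)\Phi$. The eigenvalue bounds follow from Weyl's inequalities. □

**Proof of Lemma 4** The functions $f_\Gamma$ are analytic and bounded by $1/\delta$ on $\operatorname{Re}m>0$. Passing to a subsequence, we may assume that $f_\Gamma\to f$ locally uniformly. By (P5), $\ell(\Gamma)\to\ell_*=\sup_{m>0}\{f(m)-1/m\}$.

*Lower bound.* There is nothing to prove if $\ell_*=0$. Otherwise fix $0<\lambda<\ell_*$, and choose $m,\eta,\epsilon>0$ with
$$f((1+2\eta)m)>\lambda+1/m+3\epsilon.$$
Put $c=(1/m+\epsilon/2)^{-1}-(1/m+\epsilon)^{-1}$ and $b=(1/\delta+\epsilon)/(c\eta)$. Take $p$ large enough that $\|\Gamma\|\le\epsilon/2$.

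We reveal the vectors one at a time while decreasing a parameter $\nu$ from $\lceil(1+\eta)p\rceil$ to $0$. Let $F$ be the matrix of vectors revealed so far, and put $A=(I+\nu m\Gamma)^{-1}$. We maintain the property that $F'AF-\lambda I$ is positive-definite. While this holds,
$$H=(A^{-1}-FF'/\lambda)^{-1}=A-AF(F'AF-\lambda I)^{-1}F'A\preceq I .$$
The potential $\psi=\operatorname{tr}\Gamma H$ is therefore at most $1/\delta$. Its initial value satisfies $\psi_0\ge\lambda+1/m+3\epsilon$ for large $p$. Each round has two parts.

(i) Decrease $\nu$ continuously by one. Then $A$ increases, so the property is preserved throughout. Let $Z=\Gamma^{1/2}H\Gamma^{1/2}$ at the end of this step. Since $H^{-1}+sm\Gamma$ is invertible for all $s\in[0,1]$, so is $I+smZ$. Hence $I+mZ$ is positive-definite. The potential before the step was $\operatorname{tr}Z(I+mZ)^{-1}$, and $Z\preceq\|\Gamma\|I$. So the potential has increased by
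$$m\operatorname{tr}Z^2(I+mZ)^{-1}\ge\frac{\operatorname{tr}Z^2}{1/m+\epsilon/2}.$$

(ii) If $\operatorname{tr}Z^2\le b/p$ and a vector remains, reveal the next vector $\varphi$. The Schur complement of the new diagonal entry of $F'AF-\lambda I$ is $s=\varphi'H\varphi-\lambda$. Stop if $s<1/m+\epsilon$. Otherwise the property is preserved, and $H$ becomes $H-H\varphi\varphi'H/s$. The potential decreases by at most $Y/(1/m+\epsilon)$, where $Y=\varphi'H\Gamma H\varphi$.

Given the past, $Y$ has mean $\operatorname{tr}Z^2$. By (1), its variance is at most $Cp^{1-2\delta}\operatorname{tr}Z^4\le Cb^2p^{-1-2\delta}$. By Doob's inequality, with probability tending to one, all partial sums of $Y-\operatorname{tr}Z^2$ over the revealed vectors are at most $\epsilon/m$ in absolute value.

Also by (1), $\|\varphi'H\varphi-\operatorname{tr}Z\|_{L^q}\le C_q\sqrt b\,p^{-\delta}$ given the past. Taking $q>1/\delta$ shows that, with probability tending to one, $|\varphi'H\varphi-\operatorname{tr}Z|\le\epsilon$ for every revealed vector.

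On these two events, until the process stops,
$$\psi\ge\psi_0-\epsilon+c\sum\operatorname{tr}Z^2,$$
where the sum is over all rounds so far. At each revealed vector we thus have $\operatorname{tr}Z\ge\psi_0-\epsilon$, and so $s\ge1/m+\epsilon$. Hence the process never stops early.

Since $\psi\le1/\delta$, at most $\eta p$ rounds have $\operatorname{tr}Z^2>b/p$. All $p$ vectors are therefore revealed. At the end $A=I$, so $\lambda_1(G)>\lambda$.

*Upper bound.* Fix $z>0$. Now put $H=(I+z^{-1}\sum_j\varphi_j\varphi_j')^{-1}$, and let $H_j$ be the same matrix with $\varphi_j$ omitted. The difference $H_j-H$ has rank at most one and norm at most one. By the Efron–Stein inequality, $\operatorname{Var}(\operatorname{tr}\Gamma H)\le p\|\Gamma\|^2\to0$.

For $A$ of bounded norm, the right side of (1) is $O(p^{-\delta/2})$. Hence $\varphi_j'H_j\varphi_j-\psi\to0$ in $L^2$, where $\psi=E\operatorname{tr}\Gamma H$. Put $m_p=1/(z+\psi)$. The $j$-th diagonal entry of $(G+zI)^{-1}$ is $1/(z+\varphi_j'H_j\varphi_j)$, so
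$$p^{-1}\operatorname{tr}(G+zI)^{-1}-m_p\to0\quad\text{in }L^1.\tag{13}$$

Let $\bar H=(I+pm_p\Gamma)^{-1}$ and $A=p\bar H\Gamma$, so that $\|A\|\le1/m_p\le z+1/\delta$. The resolvent identity and the Sherman–Morrison formula give
$$\psi-f_\Gamma(m_p)=m_pE\operatorname{tr}(H\Gamma A)-E\frac{\varphi_1'AH_1\varphi_1}{z+\varphi_1'H_1\varphi_1}.$$
The numerator is bounded in $L^2$ and has conditional mean $\operatorname{tr}(H_1\Gamma A)=\operatorname{tr}(H\Gamma A)+O(\|\Gamma\|)$. The right side therefore tends to zero.

The expected spectral distributions of $G$ have bounded means. Along a further subsequence they converge to a law $\mu$ on $[0,\infty)$. By (13), the spectral distribution itself converges to $\mu$ in probability, and $m_p\to m(z)=\int(x+z)^{-1}d\mu(x)$. Thus
$$f(m(z))-1/m(z)=-z\qquad(z>0).$$
Let $x_0=\min\operatorname{supp}\mu$. Both sides are real-analytic for $z>-x_0$, where $m(z)>0$, so the identity holds on that whole interval. Letting $z\downarrow-x_0$ gives $x_0\le\ell_*$. For every $\epsilon>0$, a positive proportion of the eigenvalues therefore lies below $\ell_*+\epsilon$ with probability tending to one. □

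**Proof of Lemma 5** The trace of $BB'$ is an average of $T$ i.i.d. variables with mean one and bounded variance, so it tends to one.

Fix $m>0$, and put $\gamma_n=p/N$ and $\theta_n=p/(nT)$. By (11), $f_{BB'}(m)$ is the average over $a$ of the identically distributed variables $F_a=N_0^{-1}\operatorname{tr}\Psi_aH$, where $H=(I+\gamma_nm\Psi_a)^{-1}$.

Fix $a$, and write $W_t=\tilde w_a^{(t)}$ and $\tau=N_0^{-1}\operatorname{tr}H=1-\gamma_nmF_a$. Let $H_t$ be $H$ with the $t$-th resample omitted, and put $\tau_t=N_0^{-1}v_{ta}'H_tv_{ta}$. The Sherman–Morrison formula gives
$$F_a=\frac1T\sum_t\frac{W_t\tau_t}{1+\theta_nmW_t\tau_t}.$$
By (P4) with $s=k$, and since $|\operatorname{tr}(H-H_t)|\le1$, we have $E(\tau_t-\tau)^2=O(1/n)$. Each summand is $W_t$-Lipschitz in $\tau_t$, so we may replace $\tau_t$ by $\tau$. By the same Lipschitz property, the law of large numbers holds uniformly over $\tau\in[0,1]$. Thus $mF_a-\chi(m\tau)\to0$ in $L^1$.

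It follows that $m\tau+m\gamma\chi(m\tau)\to m$ in $L^1$. The map $s\mapsto s+m\gamma\chi(s)$ has derivative at least one. Hence $m\tau$ converges in $L^1$ to the unique root $s$ of $s=m(1-\gamma\chi(s))$, and
$$f_{BB'}(m)-\frac1m\to\frac{\chi(s)-1}{m}=\frac{(\chi(s)-1)(1-\gamma\chi(s))}{s}.$$
As $m$ ranges over $(0,\infty)$, the root ranges over $\{s>0:\gamma\chi(s)<1\}$. The supremum of the limit is nonnegative, so it equals $L(\gamma,\theta)$. Now apply (P5). □

**Proof of Theorem 3** We may take $\epsilon<1$. By passing to subsequences, it is enough to treat two cases.

If $p\le n^{k+\epsilon/2}$, then $\beta\le n^{-\epsilon/2}$ and $\gamma=\theta=0$. Since $\mathbf M_k=a_kI$ and $r<p$, Theorem 2 gives $\zeta_n\to1$. This agrees with all three assertions.

Suppose now that $p>n^{k+\epsilon/2}$. Put $\Xi=Eg(X_{\cdot1})g(X_{\cdot1})'/a_k$. This matrix has one block of size $k+1$ for each support, with diagonal entries $1$ and off-diagonal entries $\rho$. Each block has the eigenvalue $1+k\rho$ once and the eigenvalue $1-\rho$ with multiplicity $k$.

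Take $\Pi$ from Lemma 3. Given the weights, the vectors $\varphi_j=\Pi Bg(X_{\cdot j})/\sqrt{a_k}$ are i.i.d. with $\Gamma=\Pi B\Xi B'\Pi$. For symmetric $A$, (P1) and (P4) with $s=k+1$ give
$$\|\varphi_1'A\varphi_1-\operatorname{tr}\Gamma A\|_{L^q}\le C_qn^{k/2}\|B'\Pi A\Pi B\|_F\le\frac{C_qn^{k/2}}{1-\rho}(\operatorname{tr}\Gamma A\Gamma A)^{1/2}.$$
So (1) holds for a small fixed $\delta$. Since $\beta$ is bounded, (12) and Lemma 5 show that the other hypotheses of Lemma 4 hold with probability tending to one.

Here $r_0=\operatorname{rank}(I-\Pi)=o(p)$, and
$$\lambda_1(\Phi'\Pi\Phi)\le n^k\lambda_1(\mathbf R^{\rm Bag})\le\lambda_{r_0+1}(\Phi'\Pi\Phi).$$
By Lemma 3, the singular values of $\Pi\Phi$ and $\Pi BU$ differ by $o_P(1)$. Lemma 4, applied given the weights, therefore yields $\zeta_n=\ell(\Gamma)+o_P(1)$. Applying (4) to $\Xi^{1/2}B'\Pi B\Xi^{1/2}$ and $\Xi^{1/2}B'B\Xi^{1/2}$ removes the projection:
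$$\zeta_n=\ell(B\Xi B')+o_P(1).$$
Since $(1-\rho)I\preceq\Xi\preceq(1+k\rho)I$, (P5) and Lemma 5 prove assertion 1. They also prove assertion 2 when $\rho=0$.

For the remaining cases we use (5). The diagonal blocks of $\Xi-I$ in the decomposition (11) vanish, so $\operatorname{tr}B\Xi B'=\operatorname{tr}BB'\to1$. Each entry of $\Psi_a-I$ has second moment $O(1/T)$.

Let $\gamma=0$. With $J_1$ and $J_2$ ranging over the sets of size $k-1$ that avoid $a$ and $b$,
$$\|B(\Xi-I)B'\|_F^2=\frac{\rho^2}{N^2}\sum_{a\ne b}\sum_{J_1,J_2}(\Psi_a)_{J_1\cup\{b\},J_2\cup\{b\}}\,(\Psi_b)_{J_1\cup\{a\},J_2\cup\{a\}} .$$
There are $O(n^{k+1})$ terms with $J_1=J_2$ and $O(n^{2k})$ others. By the Cauchy–Schwarz inequality, the expectation is at most $CN^{-2}(n^{k+1}+n^{2k}/T)=o(1/p)$. So (5) gives $\ell(B\Xi B')=\ell(BB')+o_P(1)$, which completes assertion 2.

Let $\theta=0$. Then $E\|B'B-I/N\|_F^2\le C/(nT)=o(1/p)$. Applying (5) to $\Xi^{1/2}B'B\Xi^{1/2}$ and $\Xi/N$ gives $\ell(B\Xi B')=\ell(\Xi/N)+o_P(1)$. Substituting the eigenvalues of $\Xi$ and using $p/N\to\gamma$ proves assertion 3. □
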